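# STOCHASTIC OPTIMIZATION OF SMOOTH QUASI-CONVEX LOSSES WITH NEARLY THE CONVEX SAMPLE COMPLEXITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the global minimization of the expectation of a random quasi-convex function over a compact convex subset of Euclidean space. The expectation itself need not be quasi-convex. Suppose that the sampled functions are uniformly Lipschitz and uniformly smooth, or only uniformly weakly convex. We prove that, for fixed constants and diameter, $O(\epsilon^{-2}\ln^3(1/\epsilon))$ samples give expected error $\epsilon$ in every dimension. Up to the logarithm, this is the sample complexity of convex problems. The method aggregates subgradient trajectories that occasionally take an ascent step and project onto a guessed sublevel set. Lower bounds in sufficiently high dimension show that the dependence on curvature is optimal up to logarithms, and that a Hölder remainder of order less than two does not give the convex rate. The method uses exponentially many operations in $1/\epsilon$, which is unavoidable for methods based on values, gradients and sublevel projections. As an application, we determine up to logarithms the dimension-free sample complexity of maximizing an expected concave-to-convex ratio with Lipschitz data.

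*Key words and phrases.* Quasi-convex optimization; stochastic subgradient method; sample complexity; regret; fractional programming.

## 1. Introduction

Stochastic subgradient methods owe much of their success to a guarantee that does not involve the number of variables. Consider the problem

$$\begin{array}{ll}\min & F(x):=\mathbf E f(x,\xi)\\ \text{s.t.} & x\in X,\end{array}\tag{1.1}$$

where $X\subseteq\mathbb R^n$ is a compact convex set of diameter at most $D$, and the law of $\xi$ is known only through independent samples. We call $f(\cdot,\xi)$ a *loss* and write $F_*$ for the optimal value. For convex $L$-Lipschitz losses, $O((LD/\epsilon)^2)$ samples give error $\epsilon$ [17, 19]. This cannot be deduced from uniform convergence, since minimizers of the sample average may need a sample size that grows with $n$ [3, 9]. For general nonconvex losses, both the sample bounds [20] and the regret bounds [21] grow with $n$.

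Many criteria in economics and management, notably ratios, are only quasi-convex. Kiwiel [16] analyzed the exact subgradient method for such functions. Motivated in part by uncertain data, Hu, Yu and Li [13] considered random unit directions whose mean is a normal vector to a sublevel set of the objective. Their aim was to show that random noise averages out, as it does for convex problems.

Uncertain data need not produce such directions, however. Let $f(x,\xi)=\xi x$ on an interval, where $\xi=-1$ with probability $2/3$ and $\xi=3$ otherwise. The mean unit normal is $-1/3$, whereas $F'=1/3$. More seriously, an expectation of quasi-convex functions can have exponentially many local minima. (The definition in [13] also admits directions of mean zero, for which the conclusion of its Lemma 2.4 fails. None of its estimates is used below.)

Other work relies on additional structure. Hazan, Levy and Shalev-Shwartz [12] assume that minibatch averages are locally quasi-convex, and suggest that general quasi-convex losses may be hard. The incremental method of [14] assumes a common minimizer. The results of [10, 15] concern quasar-convex or strongly quasi-convex objectives. Rademacher bounds [1] handle losses that depend on one linear form, and the dimension-free theory of weakly convex problems [8] gives approximate stationarity rather than global optimality.

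In this paper we show that quasi-convexity of the losses, together with a lower bound on their curvature, suffices. Suppose that each loss is quasi-convex, $L$-Lipschitz and satisfies

$$f(y)\ge f(x)+\langle f'(x),y-x\rangle-\beta\|y-x\|^2,\qquad \|f'(x)\|\le L.$$

From $N\ge2$ samples, our method produces a random point $\hat x\in X$ with

$$\mathbf EF(\hat x)-F_*\le C\,LD\sqrt{\frac{(1+\beta D/L)\ln^3(2N)}{N}},\tag{1.2}$$

where $C$ is an absolute constant. The same bound holds for the average regret on every sequence of such losses. We know of no earlier dimension-free bound of this order, even for smooth increasing transforms of convex losses.

More generally, we allow a remainder $\beta\|y-x\|^p$ with $1\le p\le2$. For $L=D=1$, the minimax error over all dimensions is, up to a factor $O(\ln^{3/2}(2N))$,

$$N^{-1/2}+\min\left\{\beta^{\frac2{p+2}}N^{-\frac p{p+2}},\ N^{-1/3}\right\}.\tag{1.3}$$

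Thus, for fixed $\beta>0$, the convex exponent is reached exactly at $p=2$. These results concern the number of samples. The computational cost is exponential in $1/\epsilon$, and Theorem 4.3 shows that this is necessary.

The main new ingredient is a substitute for the subgradient inequality (Lemma 2.3). The amount by which that inequality fails is bounded by the progress of one *ascent* step followed by a projection onto a sublevel set. This step depends on the comparison point through a single number, which can be guessed.

The other ingredients have precedents. Building experts from guessed labels is an idea of Ben-David, Pál and Shalev-Shwartz [2]. Our aggregation is a form of algorithmic chaining [4, 11], with second-order corrections in the spirit of [5, 7]. The reduction of a Hölder remainder to a quadratic one follows [18]. The random caps in our lower bounds come from Feldman [9].

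Section 2 contains the basic inequality, and Section 3 presents and analyzes the method. The lower bounds are proved in Section 4. Section 5 treats production efficiency under uncertainty.

## 2. Notation and preliminary results

The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. In Sections 2 and 3, $\|\cdot\|$ is any norm on $\mathbb R^n$, with dual norm $\|\cdot\|_*$. Fix $x_1\in X$, a number $\Gamma\ge1$ and a continuously differentiable convex function $\phi$ such that

$$V(y,x):=\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle$$

satisfies

$$V(y,x)\ge\|y-x\|^2,\qquad V(y,x_1)\le\Gamma D^2\qquad\text{for all }x,y\in X.$$

In the Euclidean case we take $V(y,x)=\|y-x\|^2$ and $\Gamma=1$. For the $\ell_1$ norm one can take $\Gamma=O(\ln(2n))$.

Write $\operatorname{lev}_{\le\alpha}f:=\{x\in X:f(x)\le\alpha\}$. A function $f:X\to\mathbb R$ is quasi-convex when all these sets are convex. For a finitely supported probability measure $\mu$ on $X$, put $f(\mu):=\int f\,d\mu$.

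**Definition 2.1.** Let $1\le p\le2$ and $\beta\ge0$. The class $\mathcal Q(p,\beta)$ consists of the quasi-convex $L$-Lipschitz functions $f:X\to\mathbb R$ equipped with vectors $f'(x)$ such that $\|f'(x)\|_*\le L$ and

$$f(y)\ge f(x)+\langle f'(x),y-x\rangle-\beta\|y-x\|^p\qquad\text{for all }x,y\in X.\tag{2.1}$$

For $p=2$, condition (2.1) is weak convexity. It holds whenever $\nabla f$ is $\beta$-Lipschitz, but it also permits convex kinks. In problem (1.1) we assume that $f$ and $f'$ are jointly measurable and that $f(x_1,\xi)$ is integrable.

Replacing $f(x)$ by $f(Dx)/(LD)$ replaces $\beta$ by $\beta D^{p-1}/L$. Until Section 5 we therefore assume that

- $L=D=1$.

Fix $N\ge2$ and set

$$\ell:=\ln(2N),\qquad \tau:=\frac{\Gamma\ell^3}{N},\qquad \delta:=(\beta^2\tau^p)^{\frac1{p+2}},\qquad \kappa:=1+\frac{\delta^2}{\tau}.$$

Since $s^{p/2}\le1+s$ for $s\ge0$, we have

$$\beta r^p=\delta\,(\delta r^2/\tau)^{p/2}\le\delta+(\kappa-1)r^2\qquad\text{for all }r\ge0.\tag{2.2}$$

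We use two kinds of steps. For $v>0$ and an integer $k$, define

$$\begin{aligned}G_v(f,x)&:=\arg\min\{V(y,x)+v\langle f'(x),y\rangle:\ y\in X\},\\ A_k(f,x)&:=\arg\min\{\kappa V(y,x)-\langle f'(x),y\rangle:\ y\in\operatorname{lev}_{\le f(x)+k/N}f\}.\end{aligned}$$

If the sublevel set is empty, put $A_k(f,x):=x$. In the Euclidean case, $G_v$ is a projected subgradient step, and $A_k$ is the projection of $x+f'(x)/(2\kappa)$ onto the sublevel set.

The next lemma is the standard three-point inequality [6].

**Lemma 2.2.** *Let $K\subseteq X$ be closed and convex, and let $a$ minimize $V(y,x)+\langle g,y\rangle$ over $y\in K$. Then, for each $z\in K$,*

$$V(a,x)+\langle g,a\rangle\le V(z,x)+\langle g,z\rangle-V(z,a).$$

Apply it to $b=G_v(f,x)$ and use $v\langle f'(x),x-b\rangle\le v^2/4+V(b,x)$. This gives

$$\langle f'(x),x-z\rangle\le\frac{V(z,x)-V(z,G_v(f,x))}{v}+\frac v4\qquad\text{for all }z\in X.\tag{2.3}$$

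For convex $f$, the left side of (2.3) bounds $f(x)-f(z)$. The following basic inequality replaces that fact. It involves the function

$$\omega(u):=u+u^2/4,$$

which is increasing and $2$-Lipschitz on $[-1,1]$, with $-1\le\omega\le2$ there.

**Lemma 2.3.** *Let $f\in\mathcal Q(p,\beta)$, $x,z\in X$ and $k=\lceil N(f(z)-f(x))\rceil$. Then $|k|\le N$, and $a=A_k(f,x)$ satisfies*

$$\omega\big(f(x)-f(z)\big)\le\langle f'(x),x-z\rangle+\kappa\big(V(z,x)-V(z,a)\big)+\delta+\frac2N.\tag{2.4}$$

*Proof.* The bound on $k$ follows from $L=D=1$. The set $K=\operatorname{lev}_{\le f(x)+k/N}f$ is closed and convex, and it contains $z$. Since $a\in K$, we have $f(a)\le f(z)+1/N$. Therefore

$$\omega\big(f(x)-f(z)\big)\le\omega\big(f(x)-f(a)\big)+2/N.$$

By (2.1), (2.2) and the Lipschitz property,

$$\begin{aligned}\omega\big(f(x)-f(a)\big)&\le\langle f'(x),x-a\rangle+(\kappa-1)\|a-x\|^2+\delta+\tfrac14\|a-x\|^2\\&\le\langle f'(x),x-a\rangle+\kappa V(a,x)+\delta.\end{aligned}$$

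Finally, Lemma 2.2 with $g=-f'(x)/\kappa$ gives

$$\langle f'(x),x-a\rangle+\kappa V(a,x)\le\langle f'(x),x-z\rangle+\kappa\big(V(z,x)-V(z,a)\big).$$

Combining the three inequalities yields (2.4). □

We also need an exponential weights bound that has a quadratic term on each side.

**Lemma 2.4.** *Let $I$ be a finite set, $0<\eta\le1/8$, and $d_t:I\to[-1,1]$ for $1\le t\le N$. Define probability vectors on $I$ by*

$$\pi_t(i)\propto\exp\Big(-\sum_{s<t}\big(\eta d_s(i)+2\eta^2d_s(i)^2\big)\Big),\tag{2.5}$$

*and put $\bar d_t=\sum_i\pi_t(i)d_t(i)$. Then, for each $i\in I$,*

$$\sum_t\big(\bar d_t+\eta\bar d_t^{\,2}\big)\le\sum_t\big(d_t(i)+2\eta d_t(i)^2\big)+\frac{\ln|I|}{\eta}.$$

*Proof.* For $|u|\le1/8$ and $y=u+u^2$,

$$\ln(1-y)\ge-y-\frac{y^2}{2(1-|y|)}\ge-u-2u^2.$$

Hence $e^{-u-2u^2}\le1-u-u^2$. Let $W_t$ be the sum of the unnormalized weights in (2.5). By Jensen's inequality,

$$W_{t+1}/W_t\le1-\eta\bar d_t-\eta^2\bar d_t^{\,2}\le\exp\big(-\eta\bar d_t-\eta^2\bar d_t^{\,2}\big).$$

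Multiply over $t$, use $W_1=|I|$, and bound $W_{N+1}$ from below by its $i$th term. □

## 3. Aggregated subgradient method and convergence analysis

The integer $k$ in Lemma 2.3 depends on the unknown point $z$. The method therefore follows all trajectories that guess this integer a limited number of times. More guesses give a better trajectory, but also a larger family in which to find it. We use several budgets at once.

Put $M:=\kappa\Gamma N$ and $m_j:=4^j\ell$. If $\kappa\Gamma\le N$ and $M\ge16\ell^3$, let $J\ge1$ be the largest integer with $m_J\le\sqrt{M/\ell}$. Otherwise let $J=0$. Set

$$v_j:=\frac{m_j}{\kappa N},\qquad \eta_j:=\frac{4^{j-J}}{256}.$$

**Algorithm 3.1.** The functions $f_1,\dots,f_N$ are revealed one at a time.

*Trajectories.* The family $H_0$ has one element $h_0$, with $x_t^{h_0}=x_1$ for all $t$. For $1\le j\le J$, let $H_j$ be the set of words

$$h\in\big(\{\circ\}\cup\{-N,\dots,N\}\big)^N$$

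with at most $6m_j$ integer entries. Words in different families are regarded as distinct. For $h\in H_j$, set $x_1^h=x_1$ and

$$x_{t+1}^h=\begin{cases}G_{v_j}(f_t,x_t^h),&\text{if }h(t)=\circ,\\ A_{h(t)}(f_t,x_t^h),&\text{otherwise.}\end{cases}$$

*Aggregation.* For $h\in H_J$, let $\mu_t^h$ be the point mass at $x_t^h$. For $h\in H_{j-1}$ with $j=J,\dots,1$, let $\mu_t^h$ be a mixture of the point mass at $x_t^h$, indexed by $\ast$, and the measures $\mu_t^{h'}$ with $h'\in H_j$. Its weights are given by (2.5) with $I=H_j\cup\{\ast\}$, $\eta=\eta_j$ and

$$d_t(\ast)=0,\qquad d_t(h')=f_t(\mu_t^{h'})-f_t(x_t^h).$$

*Output.* Put $\mu_t:=\mu_t^{h_0}$, and draw $\hat x$ from $\bar\mu:=N^{-1}\sum_t\mu_t$.

The measure $\mu_t$ is a deterministic function of $f_1,\dots,f_{t-1}$. In the next two lemmas we fix $z\in X$ and an arbitrary sequence $f_1,\dots,f_N\in\mathcal Q(p,\beta)$.

**Lemma 3.1.** *For $1\le j\le J$, we have $\ln(1+|H_j|)\le13m_j\ell$, and some $h\in H_j$ satisfies*

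$$\sum_{t=1}^N\omega\big(f_t(x_t^h)-f_t(z)\big)\le\frac{11M}{m_j}+2N\delta.$$

*Proof.* Write $m=m_j$ and $v=v_j$, and note that $1<\ell\le m\le\sqrt M\le N$. A word in $H_j$ is described by $\lfloor6m\rfloor$ items, each either blank or a pair consisting of a position and an integer. Thus

$$|H_j|\le\big(1+N(2N+1)\big)^{6m}\le(2N)^{12m},$$

which gives the first assertion.

For the second, construct a random word and its trajectory $\{x_t\}$ as follows. At each time toss an independent coin with success probability $q=\kappa v/(1+\kappa v)$. On success, write the integer $\lceil N(f_t(z)-f_t(x_t))\rceil$. Otherwise write $\circ$. Since $(v^{-1}+\kappa)q=\kappa$ and $(v^{-1}+\kappa)(1-q)=v^{-1}$, inequalities (2.3) and (2.4) give

$$\omega\big(f_t(x_t)-f_t(z)\big)\le\Big(\frac1v+\kappa\Big)\mathbf E\{V(z,x_t)-V(z,x_{t+1})\mid x_t\}+\frac v4+\delta+\frac2N.$$

Let $Y$ be the sum of the left sides over $t$. Taking expectations and telescoping, we obtain

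$$\mathbf EY\le\frac Mm+\kappa\Gamma+\frac m{4\kappa}+2+N\delta\le\frac{5M}m+N\delta,$$

because each of $\kappa\Gamma$, $m$ and $1$ is at most $M/m$.

The number $Z$ of integer entries is binomial with mean at most $m$. Chernoff's bound gives $P(Z>6m)\le(e/6)^{6m}\le1/(2N)$. As $Y\ge-N$,

$$\mathbf E\big[Y\mathbf 1_{\{Z\le6m\}}\big]\le\frac{5M}m+N\delta+\frac12.$$

The event $\{Z\le6m\}$ has probability at least $1/2$. It therefore contains an outcome with $Y\le10M/m+2N\delta+1$, and the corresponding word has the required property. □

The quadratic term in $\omega$ now becomes essential. It forces a good trajectory either to have losses close to those of $z$ in mean square or to outperform $z$. The aggregation takes advantage of both cases.

**Lemma 3.2.** *Suppose that $h_j\in H_j$ and $B_j\ge0$ satisfy*

$$\sum_t\omega\big(f_t(x_t^{h_j})-f_t(z)\big)\le B_j\qquad\text{for }0\le j\le J.$$

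*Then, with $K_j:=\ln(1+|H_j|)$,*

$$\sum_t\big(f_t(\mu_t)-f_t(z)\big)\le B_J+160\sum_{j=0}^J\eta_jB_j+\sum_{j=1}^J\frac{K_j}{\eta_j}.\tag{3.1}$$

*Proof.* Define

$$\Delta_t^j:=f_t(x_t^{h_j})-f_t(z),\qquad e_t^j:=f_t(\mu_t^{h_j})-f_t(x_t^{h_j}),$$

and

$$S_j:=\sum_t\Delta_t^j,\qquad Q_j:=\sum_t(\Delta_t^j)^2,\qquad U_j:=\sum_t\big(e_t^j+4\eta_j(e_t^j)^2\big).$$

Then $U_J=0$, and the left side of (3.1) is at most $U_0+S_0$.

For $1\le j\le J$, apply Lemma 2.4 to the mixture at $h_{j-1}$. Its parameter is $\eta_j=4\eta_{j-1}$, and its mean loss is $\bar d_t=e_t^{j-1}$. Comparison with $\ast$ gives

$$U_{j-1}\le K_j/\eta_j.\tag{3.2}$$

Moreover, $d_t(h_j)=e_t^j+\Delta_t^j-\Delta_t^{j-1}$, so that

$$d_t(h_j)^2\le2(e_t^j)^2+4(\Delta_t^j)^2+4(\Delta_t^{j-1})^2.$$

Comparison with $h_j$ therefore gives

$$U_{j-1}+S_{j-1}\le U_j+S_j+8\eta_j(Q_j+Q_{j-1})+K_j/\eta_j.\tag{3.3}$$

Choose $i\in\{0,\dots,J\}$ minimizing $S_i$. Sum (3.3) over $1\le j\le i$, and bound $U_i$ by (3.2) if $i<J$. This yields

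$$U_0+S_0\le S_i+40\sum_{j=0}^J\eta_jQ_j+\sum_{j=1}^J\frac{K_j}{\eta_j}.$$

By hypothesis, $Q_j\le4(B_j-S_j)\le4(B_j-S_i)$. Put $s:=160\sum_{j=0}^J\eta_j$, so that $0<s<1$. Then

$$U_0+S_0\le(1-s)S_i+160\sum_{j=0}^J\eta_jB_j+\sum_{j=1}^J\frac{K_j}{\eta_j}.$$

Since $S_i\le S_J\le B_J$ and $B_J\ge0$, inequality (3.1) follows. □

We can now prove the main result.

**Theorem 3.3.** *For every sequence $f_1,\dots,f_N\in\mathcal Q(p,\beta)$, Algorithm 3.1 satisfies*

$$\frac1N\sum_{t=1}^Nf_t(\mu_t)-\min_{z\in X}\frac1N\sum_{t=1}^Nf_t(z)\le r_N:=C\Big(\tau^{1/2}+\beta^{\frac2{p+2}}\tau^{\frac p{p+2}}\Big),$$

*where $\tau=\Gamma\ln^3(2N)/N$. In particular, for $p=2$,*

$$r_N\le C\sqrt{\frac{(1+\beta)\Gamma\ln^3(2N)}N}.$$

*Proof.* Fix $z\in X$. We claim that

$$\sum_t\big(f_t(\mu_t)-f_t(z)\big)\le C\sqrt{M\ell^3}+4N\delta.\tag{3.4}$$

The left side is always at most $N$. If $\kappa\Gamma>N$, then $N\le\sqrt M$. If $M<16\ell^3$, then $N\le M\le4\sqrt{M\ell^3}$. This proves (3.4) when $J=0$.

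Suppose that $J\ge1$. Then

$$J\le\ell,\qquad \tfrac14\sqrt{M/\ell}<m_J\le\sqrt{M/\ell},\qquad \eta_j=\frac{m_j}{256m_J}.$$

By Lemma 3.1, we may apply Lemma 3.2 with $B_0=2N$ and $B_j=11M/m_j+2N\delta$ for $j\ge1$. The terms containing $\delta$ contribute at most $4N\delta$. For $1\le j\le J$, each of

$$\frac M{m_J},\qquad \frac{\eta_jM}{m_j},\qquad \frac{K_j}{\eta_j}$$

is at most $C\sqrt{M\ell}$. Finally, $\eta_0B_0\le CN\sqrt{\ell^3/M}\le C\sqrt{M\ell^3}$. Adding these bounds proves (3.4).

Divide (3.4) by $N$ and use $\sqrt{M\ell^3}/N=\sqrt{\kappa\tau}\le\sqrt\tau+\delta$. □

**Theorem 3.4.** *Suppose that the losses in (1.1) belong to $\mathcal Q(p,\beta)$. Run Algorithm 3.1 on independent samples $f_t=f(\cdot,\xi_t)$, and let $\hat F_N=N^{-1}\sum_tf_t$. Then*

$$F_*\le\mathbf EF(\hat x)\le\mathbf E\min_X\hat F_N+r_N\le F_*+r_N.\tag{3.5}$$

*Furthermore, for $0<\alpha\le1/2$, another $N$ samples suffice to select $\bar x\in X$ such that, with probability at least $1-\alpha$,*

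$$F(\bar x)-F_*\le2r_N+C\sqrt{\ln(1/\alpha)/N}.$$

*Proof.* Since $\mu_t$ is independent of $\xi_t$, we have $\mathbf Ef_t(\mu_t)=\mathbf EF(\mu_t)$. Taking expectations in Theorem 3.3 gives the middle inequality of (3.5). The other two are immediate.

Let $x^*$ minimize $F$. The variables $f_t(\mu_t)-f_t(x^*)$ lie in $[-1,1]$ and have conditional means $F(\mu_t)-F_*$. By the Azuma–Hoeffding inequality, with probability at least $1-\alpha/3$,

$$F(\bar\mu)-F_*\le r:=r_N+\sqrt{2\ln(3/\alpha)/N}.$$

Draw $k=\lceil\log_2(3/\alpha)\rceil$ independent points from $\bar\mu$. On the preceding event, Markov's inequality shows that one of them has error at most $2r$, except with probability $\alpha/3$.

Let $\bar x$ be the drawn point with the least average loss on the new samples. By Hoeffding's inequality, except with probability $\alpha/3$, the empirical mean of $f(y,\xi)-f(x^*,\xi)$ is within $\sqrt{2\ln(6k/\alpha)/N}$ of its expectation for all $k$ drawn points $y$. The assertion follows. □

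**Remark 3.5.** Undoing the normalization gives (1.2). With $\alpha=N^{-2}$, the Borel–Cantelli lemma shows that $F(\bar x)-F_*=O(r_N)$ almost surely as $N\to\infty$. Inequality (3.5) also shows that the optimal *value* of the sample average problem has bias at most $r_N$. Its optimal *solutions* admit no dimension-free guarantee, even for convex losses [9].

## 4. Lower bounds

From now on the norm is Euclidean. We first describe the functions used in both lower bounds.

Let $\beta>0$, $d\ge24$ and $X_d=[-d^{-1/2},d^{-1/2}]^d$. By Hoeffding's inequality, a given vertex of $X_d$ has inner product greater than $1/2$ with at most a fraction $e^{-d/8}$ of the vertices. Greedy selection thus gives a set $\Sigma$ of at least $e^{d/8}$ vertices whose pairwise inner products are at most $1/2$. For distinct $s,s'\in\Sigma$ we have $\|s+s'\|\le\sqrt3<7/4$. Hence the closed caps $\{x\in X_d:\langle s,x\rangle\ge7/8\}$ are disjoint. Define

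$$\psi_s(x):=\tfrac12\big(\langle s,x\rangle-\tfrac78\big)_+^2,\qquad \Psi_S:=\sum_{s\in S}\psi_s\quad\text{for }S\subseteq\Sigma.$$

Each $\psi_s$ has maximum $1/128$ on $X_d$. Since the caps are disjoint, each convex function $\Psi_S$ has a $1$-Lipschitz gradient of norm at most $1/8$ on $X_d$.

Next put

$$b:=\min\big\{\sqrt d,\ \tfrac12\beta d^{1-p/2}\big\},\qquad q:=\frac b{16d},\qquad R_i(x):=-\frac1{b(2+bx_i)}\quad(1\le i\le d).$$

As a function of the coordinate $x_i$, $R_i$ has first derivative in $(0,1]$ and second derivative in $[-2b,-2b/27]$. It is therefore quasi-convex and $1$-Lipschitz. It satisfies (2.1) because $|y_i-x_i|\le2/\sqrt d$ implies

$$b(y_i-x_i)^2\le2b\,d^{p/2-1}\|y-x\|^p\le\beta\|y-x\|^p.$$

Finally, define

$$\Phi:=-\frac1d\sum_{i=1}^dR_i-q\Psi_\Sigma.$$

The first term is strongly convex with modulus $2b/(27d)\ge q$. Hence $\Phi$ is convex, and $\|\nabla\Phi\|\le d^{-1/2}+q/8\le1$.

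Let the loss be, with probability $1/3$ each,

- $R_i$ for a uniformly random index $i$;
- $\Phi$;
- $\Psi_S$ for a random set $S\subseteq\Sigma$.

Suppose that $S$ contains a distinguished vertex $s^*$ with probability $q-\theta$, where $0<\theta\le q$, and contains every other vertex of $\Sigma$ with probability $q$. Then all other terms cancel in expectation, and

$$F=-\tfrac\theta3\,\psi_{s^*}.$$

This is a monotone function of a linear form, so it is quasi-convex.

To obtain diameter $1$, replace each loss $f$ by $f(2x)/4$ on $X_d/2$. The rescaled losses belong to $\mathcal Q(p,\beta)$. When $p=2$ and $\beta\ge1$, they also have $\beta$-Lipschitz gradients. Every point outside the rescaled cap of $s^*$ has error

$$F(x)-F_*=\theta/1536.\tag{4.1}$$

**Theorem 4.1.** *Let $1\le p\le2$, $\beta\ge0$, $N\ge2$ and*

$$\rho:=\min\big\{\beta^{\frac2{p+2}}N^{-\frac p{p+2}},\ N^{-1/3}\big\}.$$

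*There is a cube $X$ of diameter $1$ and dimension at most $25N^{2/3}$ with the following property. For every randomized method that observes $N$ sampled losses completely, some distribution on $\mathcal Q(p,\beta)$ satisfies*

$$\mathbf EF(\hat x)-F_*\ge c\,(N^{-1/2}+\rho).$$

*The expectation $F$ can be taken quasi-convex. If $p=2$ and $\beta\ge1$, the losses can also be taken to have $\beta$-Lipschitz gradients.*

*Proof.* If $\rho<N^{-1/2}$, the classical linear example suffices. Take $X=[-1/2,1/2]$ and $f(x,\xi)=\xi x$, where $\xi\in\{-1,1\}$ has mean $\pm1/(4\sqrt N)$. The Kullback–Leibler divergence between the two laws of the sample is at most $1/6$. By Pinsker's inequality, for one of these laws the output fails to have the optimal sign with probability at least $1/3$. Its error is then at least $1/(8\sqrt N)$.

Suppose now that $\rho\ge N^{-1/2}$. Use the construction above with $d=\lceil24N\rho\rceil$, so that $24\le d\le25N\rho$. The definition of $\rho$ gives

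$$d^{-1/2}\ge\rho/5,\qquad \beta d^{-p/2}\ge\rho/25.$$

Consequently $\theta:=\rho/800\le q\le1/16$. Let the vertices enter $S$ independently, and choose $s^*$ uniformly from $\Sigma$.

Compare the law of the sample given $s^*$ with the reference law in which every vertex enters $S$ with probability $q$. The two differ in one Bernoulli variable per sample, so their divergence is at most

$$\frac{N\theta^2}{3q(1-q)}\le\frac{N\theta}2\le\frac d{32}.$$

This bounds the mutual information between $s^*$ and the sample. By Fano's inequality, any estimator identifies $s^*$ with probability at most

$$\frac{d/32+\ln2}{d/8}\le\frac12.$$

A point in the cap of $s^*$ identifies $s^*$. Thus (4.1) gives expected error at least $\theta/3072$ for some choice of $s^*$. □

**Remark 4.2.** Every $1$-Lipschitz quasi-convex function belongs to $\mathcal Q(1,1)$, with $f'=0$. Theorem 3.4 may therefore be used with either $(p,\beta)$ or $(1,1)$. Together with Theorem 4.1, this proves (1.3). We do not know whether a logarithmic factor is necessary at $p=2$.

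Quasi-convexity cannot be dropped from Theorem 3.4. Take the smooth losses $\Psi_S-\frac12\Psi_\Sigma$ with $q=\theta=1/2$ and $d=32N$. The divergence of the sample is then at most $N$, and the same argument gives an error bounded below by an absolute constant.

We turn to the computational cost. An *operation* on a sampled loss is one of the following:

- an evaluation of its value and gradient at a point of $X$;
- the projection of a chosen point onto a chosen sublevel set, or a report that this set is empty.

For $p=2$, Algorithm 3.1 follows at most $\exp(C\sqrt{M\ell})$ trajectories. With $\beta\ge1$ and $\epsilon\le1/2$, it therefore reaches expected error $\epsilon$ in $\exp\big(C(\beta/\epsilon)\ln^2(\beta/\epsilon)\big)$ operations. For small $\epsilon$, the exponent is optimal up to the logarithms.

**Theorem 4.3.** *Let $\beta\ge1$ and $0<\epsilon\le c/\beta$. There is a cube $X$ of diameter $1$ and dimension $O(\beta/\epsilon)$ with the following property. Suppose that a randomized method accesses its sampled losses through at most $T$ operations, and returns an $\epsilon$-optimal point with probability at least $1/2$ for every distribution of losses in $\mathcal Q(2,\beta)$ with $\beta$-Lipschitz gradients. Then $T\ge\exp(c\beta/\epsilon)$.*

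*Proof.* Take $d=\lfloor\beta/(50000\epsilon)\rfloor$. If $c$ is small enough, then $d\ge\max\{24,\beta^2\}$, and so $q=\beta/(32d)$. Let $S=\Sigma\setminus\{s^*\}$ with probability $q$, and $S=\emptyset$ otherwise. Then $\theta=q$, and the error in (4.1) exceeds $\epsilon$.

Fix the randomness of the method and of the sampling. Consider the reference run in which $\Psi_{\Sigma\setminus\{s^*\}}$ is replaced by $\Psi_\Sigma$. This run does not depend on $s^*$. Mark its evaluation points, the projections returned to it, and its output. At most $T+1$ caps contain a marked point.

Suppose that the cap of $s^*$ contains no marked point. Then the two functions agree near every marked point, so their values and gradients there agree. The projections agree as well, since a local solution of a convex projection problem is its unique global solution. Reports of emptiness agree because both functions have minimum zero. The true run thus coincides with the reference run, and its output is not $\epsilon$-optimal.

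For uniformly random $s^*$, the success probability is consequently at most $(T+1)e^{-d/8}$. Hence $T+1\ge e^{d/8}/2$. □

## 5. Application

Hu, Yu and Li [13] illustrate their method on a ratio of Cobb–Douglas profit to linear cost. With uncertain technology and prices, this leads to the problem

$$\begin{array}{ll}\max & \mathbf E\,\dfrac{u(x,\xi)}{w(x,\xi)}\\ \text{s.t.} & x\in X.\end{array}\tag{5.1}$$

We allow any concave profit $u(\cdot,\xi)\ge0$ and any convex cost $w(\cdot,\xi)>0$. Neither needs to be differentiable or to have a parametric form. We restore the constants $L$ and $D$, and assume that in every scenario

$$\frac{\operatorname{Lip}(u)+\max_X(u/w)\operatorname{Lip}(w)}{\min_Xw}\le L,\qquad \frac{\operatorname{Lip}(w)}{\min_Xw}\le\lambda.\tag{5.2}$$

**Theorem 5.1.** *Let $N\ge2$ and*

$$\rho_N:=LD\min\Big\{\sqrt{(1+\lambda D)/N},\ N^{-1/3}\Big\}.$$

*Consider problems (5.1) satisfying (5.2), in all dimensions and on all compact convex sets of diameter at most $D$. Their minimax expected error from $N$ samples lies between $c\rho_N$ and $C\rho_N\ln^{3/2}(2N)$.*

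*Proof.* Fix a scenario, and put $f=-u/w$ and $w_0=\min_Xw$. For $t\le0$, the set $\operatorname{lev}_{\le t}f=\{-u-tw\le0\}$ is convex. For $t>0$ it is all of $X$. Thus $f$ is quasi-convex.

For $x\in X$, the function $\varphi:=-u-f(x)w$ is convex and $Lw_0$-Lipschitz, and $\varphi(x)=0$. The identity

$$f(y)-f(x)=\varphi(y)/w(y)$$

shows that $f$ is $L$-Lipschitz. Let $g$ be the subgradient of least norm of $\varphi$ on $X$ at $x$, so that $\|g\|\le Lw_0$. Since $|1/w(y)-1/w(x)|\le\lambda\|y-x\|/w_0$,

$$f(y)-f(x)\ge\frac{\langle g,y-x\rangle}{w(y)}\ge\frac{\langle g,y-x\rangle}{w(x)}-L\lambda\|y-x\|^2.$$

Hence $f\in\mathcal Q(2,L\lambda)$, with $f'(x)=g/w(x)$. The upper bound follows from Theorem 3.4 and Remark 4.2.

For the lower bound, normalize to $L=D=1$ and use the instances of Theorem 4.1 with $p=2$ and $\beta=\lambda$. The rescaled loss $R_i$ equals $-u/w$ with $u=1/(4b)$ and $w=2+2bx_i\ge1$. These functions satisfy (5.2) because $2b\le\lambda$. Every other loss $f$ in those instances is convex and $1$-Lipschitz. Up to an additive constant, it equals $-u/w$ with $u=\max_Xf-f$ and $w=1$. □

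In the Cobb–Douglas model,

$$u=a_0\prod_{j=1}^nx_j^{a_j},\qquad w=c_0+\sum_{j=1}^nc_jx_j,$$

where all coefficients are positive and $\sum_{j=1}^na_j=1$. If $X\subseteq[\underline x,\overline x]^n$ with $\underline x>0$, then (5.2) holds with

$$\lambda=\frac1{\underline x},\qquad L=\frac{2\overline x}{\underline x}\sup_\xi\frac{a_0}{c_0}.$$

The number of production factors thus enters the sample bound only through the diameter $D$. The upper bound also applies when each scenario is an average of any number of ratios satisfying (5.2), since a uniformly random index can be included in $\xi$.
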